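# Stopping Criteria for Smooth Separable Constrained Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a sum of $n$ nonconvex functions of separate blocks of variables under a fixed number of separable, possibly nonconvex constraints. We assume smooth data, bounded solutions, large $n$, and a uniform constraint qualification carried by blocks that have no constraints of their own. First, we give a one-parameter test consisting of $n$ searches in single blocks. It either produces a better feasible point or proves that the current local minimizer is optimal up to an additive constant independent of $n$. Searches in $k$ blocks, together with the constraint gradients, reduce the error to $O(1/k)$, and this order is sharp. Then, when the wells of the block Lagrangians are nondegenerate, we give a necessary and sufficient condition for global optimality: comparison with a list of candidates, each obtained from one convex problem. If the linear costs carry independent noise of bounded density, the expected length of the list is bounded independently of $n$, although there may be exponentially many local minimizers.

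**Key Words.** Global optimality condition, Stopping criterion, Filled function method, Separable programming, Smoothed analysis.

**Mathematics Subject Classification (2020):** 90C26, 90C30, 90C46

## 1. Introduction

A filled function method [2] alternates between local minimization and a search for a better point along a few paths leaving the current minimizer. Wang, Shang and Zhang [1] gave such a method for inequality constraints. It stops when the searches from $4n+4$ starting points fail, and their analysis does not bound the error at that moment. They observe that deciding to stop usually takes longer than reaching the solution. They then ask for a continuous counterpart of the global optimality conditions known for binary quadratic problems, such as those of [3].

Some structure is needed. For general Lipschitz data, the cost of certifying accuracy $\varepsilon$ in dimension $d$ is governed by $\int(f-\min f+\varepsilon)^{-d}$ [5, 6]. Two of the three test problems in [1] are separable, and we study that structure.

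Three lines of earlier work are close to ours.

- The conditions of [3, 4] concern quadratic problems, and in general their necessary and sufficient versions differ.
- The Shapley–Folkman lemma [7] bounds the duality gap of a separable problem independently of $n$ [8, 9], and smoothness can make the gap vanish [10, 11]. These results concern the optimal value, and do not control the points at which a local search stops. That small exchanges suffice is a familiar idea for large economies [12] and for integer programs with small coefficients [13].
- Random and randomly perturbed binary programs with few constraints can be solved in polynomial time with high probability [14, 15, 16]. The bounds on the enumeration in these papers grow with $n$. We obtain a constant bound, for nonlinear problems with smooth variables. Our hypotheses exclude purely binary programs.

We consider the problem

$$
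(P)\qquad f^*=\min_{x\in S}f(x),\qquad f(x)=\sum_{j=1}^nf_j(x_j),\qquad S=\Big\{x\in X:\ g(x)=\sum_{j=1}^ng_j(x_j)\le0\Big\}.
$$

Here $x_j\in\mathbb R^p$, $g_j:\mathbb R^p\to\mathbb R^m$ and $X=\prod X_j$. Fix constants $D,M\ge1$, and let $B_D$ be the closed ball of radius $D$ about the origin. For $j$ in a set $F$ of *free* blocks, $X_j=\mathbb R^p$. Every other $X_j$ is an arbitrary nonempty compact subset of $B_D$, so it may express bounds, nonconvex constraints or integrality.

Write $g^i$ for the components of $g$, and put

$$
K_j=X_j\cap B_D,\qquad L_j(t,\lambda)=f_j(t)+\lambda\cdot g_j(t),\qquad q_j(\lambda)=\min_{t\in K_j}L_j(t,\lambda).
$$

Let $K=\prod K_j$, $L=\sum L_j$ and $q=\sum q_j$. A *dual solution* is a maximizer of $q$ on $\mathbb R^m_+$. A *KKT pair* is a pair $(x,\lambda)\in S\times\mathbb R^m_+$ with $\lambda\cdot g(x)=0$ and $\nabla L_j(x_j,\lambda)=0$ for $j\in F$. Finally, let $I(x)=\{i:|g^i(x)|\le n/M\}$. We assume the following throughout.

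- **(A1)** $(P)$ has a global minimizer.
- **(A2)** The functions $f_j,g_j$ are $C^1$, and $f_j,\nabla f_j,g_j,g_j'$ are $M$-Lipschitz on $B_{D+1}$.
- **(A3)** If $x\in X$ and $v\in\mathbb R^m$ is supported on $I(x)$, then $\sum_{j\in F}\|g_j'(x_j)^\top v\|^2\ge(n/M)\|v\|^2$.
- **(A4)** If $\lambda$ is a dual solution or belongs to a KKT pair, then $t\cdot\nabla L_j(t,\lambda)>0$ for $j\in F$ and $\|t\|\ge D$.

The finite list of candidates needs one more assumption.

- **(A5)** For every dual solution $\lambda$ and every $j$, the set $\{t\in K_j:L_j(t,\lambda)\le q_j(\lambda)+1/M\}$ is covered by compact convex subsets of $K_j$, called *wells*. The wells are at mutual distance at least $1/M$, and $L_j(\cdot,\lambda)$ is $(1/M)$-strongly convex on each. Single points are allowed.

The letter $C$ denotes constants depending only on $m,p,D,M$, and **$n$ is assumed larger than such a constant**. By (A3), every local minimizer belongs to a KKT pair. By (A4), every KKT point lies in $K$.

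An *axis* through $x^*$ is the set of points of $X$ that differ from $x^*$ only in one given block. For $p=1$, a free axis is a coordinate line. We call $T$ a *test function* at $x^*$ if it has the following properties.

- **(P1)** From any $z\in K$ on an axis one can construct $z'\in S$ with $f(z')\le f(x^*)+T(z)$.
- **(P2)** If $T\ge-n^{-2}$ on all axes, then $f(x^*)-f^*\le C$.

When $T\ge-n^{-2}$ on all axes, we say that $x^*$ *passes the test*. The error in (P2) is absolute, while the range of $f$ on $K$ can be of order $n$.

Section 2 constructs a test function, bounds the error of searches in $k$ blocks, and gives the exact criterion. Its main result, Theorem 2.4, treats random perturbations of the linear costs in the sense of smoothed analysis [17]. Section 3 gives an algorithm and three examples, and Section 4 concludes.

## 2. A new test function and its properties

For a KKT pair $(x^*,\lambda^*)$ consider

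$$
T(x,x^*,\rho)=L(x,\lambda^*)-f(x^*)+\rho\|x-x^*\|^2=\sum_jT_j(x_j),
$$

$$
T_j(t)=L_j(t,\lambda^*)-L_j(x_j^*,\lambda^*)+\rho\|t-x_j^*\|^2 .
$$

For $\rho=0$, the inequality $T\ge0$ is the classical Lagrangian sufficient condition. We show that it becomes necessary for

$$
\rho=16M^9/n,
$$

and we fix this value. Put $\Delta(x^*)=f(x^*)-q(\lambda^*)$. By weak duality, $f(x^*)-f^*\le\Delta(x^*)$.

Call $(x,\lambda)\in K\times\mathbb R^m_+$ *stationary* if $\lambda$ is supported on $I(x)$ and $\nabla L_j(x_j,\lambda)=0$ for $j\in F$. KKT pairs are stationary. For a stationary pair, (A2) and (A3) give $(n/M)\|\lambda\|^2\le nM^2$, so $\|\lambda\|\le M^2$. For every such multiplier, $L_j(\cdot,\lambda)$ and its gradient are $\Lambda$-Lipschitz on $B_{D+1}$, where $\Lambda=2M^3$.

Put $\delta=1/(16DM^5)$. If $x\in K$, $|J|\le\delta n$ and $v$ is supported on $I(x)$, then (A2) and (A3) give

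$$
\sum_{j\in F\setminus J}\|g_j'(x_j)^\top v\|^2\ge\frac n{2M}\|v\|^2. \tag{1}
$$

The first lemma says that a violation of the constraints can be spread over the free blocks at small cost.

**Lemma 2.1.** *Let $(x,\lambda)$ be stationary, and let $z\in K$ agree with $x$ outside a set $J$ with $|J|\le\delta n$. Suppose that $g(z)-r\le0$ and $\|r\|\le\delta n$. Then there is $v\in\mathbb R^m$ such that the point $z'$, given by $z_j'=x_j+g_j'(x_j)^\top v$ for $j\in F\setminus J$ and $z_j'=z_j$ otherwise, is feasible and satisfies*

$$
f(z')\le f(z)+\lambda\cdot r+16M^7\|r\|^2/n .
$$

**Proof.** Let $I=I(x)$. Consider $v\in\mathbb R^I$ with $\|v\|\le4M\|r\|/n$. Each block moves by at most $M\|v\|\le1$. Write

$$
g^I(z')-g^I(z)=Hv+E(v),
$$

where $Hv$ is the linear part. By (1), $\|H^{-1}\|\le2M/n$. By (A2), $E(0)=0$ and $\|E'(v)\|\le nM^3\|v\|$.

The map $v\mapsto-H^{-1}(r^I+E(v))$ therefore has Lipschitz constant at most $8M^5\delta\le1/2$ on this ball. It sends $0$ to a point at most half the radius away. Hence it has a fixed point, at which $g^I(z')=g^I(z)-r^I\le0$.

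For $i\notin I$ we have $g^i(x)\le r^i+2DM|J|<n/M$, so $g^i(x)<-n/M$. Thus

$$
g^i(z')\le-n/M+2DM|J|+nM^2\|v\|\le0,
$$

and $z'$ is feasible.

The moved blocks start at stationary points of $L_j(\cdot,\lambda)$. Therefore

$$
L(z',\lambda)\le L(z,\lambda)+\tfrac12\Lambda nM^2\|v\|^2\le L(z,\lambda)+16M^7\|r\|^2/n .
$$

Since $\lambda$ is supported on $I$, we have $\lambda\cdot g(z')=\lambda\cdot g(z)-\lambda\cdot r$. This gives the claim. ■

**Theorem 2.1.** *Assume (A1)–(A4), and let $(x^*,\lambda^*)$ be a KKT pair.*

*(i) Every $z\in K$ on an axis yields $z'\in S$ with $f(z')\le f(x^*)+T(z,x^*,\rho)$. In particular, if $x^*$ is a global minimizer, then $T\ge0$ on $X$.*

*(ii) If $x^*$ passes the test, then $f(x^*)-f^*\le\Delta(x^*)\le4D^2\rho n+1/n\le C$.*

**Proof.** (i) Apply Lemma 2.1 with $r=g(z)-g(x^*)$. Since $\|r\|\le M\|z-x^*\|$ and $\lambda^*\cdot g(x^*)=0$, we obtain the inequality.

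If $x^*$ is global, it follows that each $T_j$ is nonnegative on $K_j$. For a free block, radial projection onto $B_D$ does not increase $T_j$, by (A4). Hence $T_j\ge0$ on $X_j$.

(ii) Let $\hat x_j$ minimize $L_j(\cdot,\lambda^*)$ on $K_j$. Summing the inequalities $T_j(\hat x_j)\ge-n^{-2}$ gives

$$
\Delta(x^*)\le\rho\sum_j\|\hat x_j-x_j^*\|^2+1/n. \tag{2}
$$

Each term of the sum is at most $4D^2$. ■

Thus $T$ has properties (P1) and (P2).

**Remark.** For linear constraints there is a version with an explicit constant, valid for every $n$ and without (A1)–(A4). Let $p=1$, $X=\mathbb R^n$ and $g(x)=Ax-b$, and let each $f_j'$ be $\kappa$-Lipschitz. Let $P$ be the orthogonal projection onto $\ker A$. If a KKT point $x^*$ minimizes $f$ on each of the $n$ feasible lines $x^*+\mathbb RPe_j$, then

$$
f(x^*)-f(y)\le\kappa\,\operatorname{rank}(A)\,\|y-x^*\|_\infty^2\qquad\text{for all }y\in S .
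$$

To see this, put $\ell_j(t)=f_j(x_j^*+t)-f_j(x_j^*)-f_j'(x_j^*)t$ and $h_j=1-P_{jj}$. We claim that $\ell_j(t)\ge-\kappa h_jt^2$. This is immediate if $h_j\ge1/2$. Otherwise $d=tPe_j/P_{jj}$ satisfies $d_j=t$, $\sum_{i\ne j}d_i^2\le2h_jt^2$ and $\nabla f(x^*)\cdot d=0$. Hence $0\le\sum_i\ell_i(d_i)\le\ell_j(t)+\kappa h_jt^2$. Now sum the claim over $j$, using $\sum h_j=\operatorname{rank}A$ and $\nabla f(x^*)\cdot(y-x^*)\ge0$.

We next allow several blocks to move together. Let $G_i$ be $\nabla g^i(x^*)$ with the blocks outside $F$ set to zero. Call $x^*$ *$k$-optimal* if there is no better feasible point of the form $x^*+d+\sum_iv_iG_i$, where $d$ has at most $k$ nonzero blocks. This condition involves only searches of dimension at most $kp+m$.

**Theorem 2.2.** *Assume (A1)–(A4). If $1\le k\le n$ and the KKT point $x^*$ is $k$-optimal, then $f(x^*)-f^*\le C/k$.*

**Proof.** The points produced by Lemma 2.1 from $x=x^*$ and $|J|\le k$ have the required form. So $x^*$ passes the test, and Theorem 2.1 settles the case $k<2m+2$. If $k>\delta n$, replace $k$ by $\lfloor\delta n\rfloor$. We may thus assume $2m+2\le k\le\delta n$.

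Let $y$ be a global minimizer, $a_j=g_j(y_j)-g_j(x_j^*)$ and $\alpha=k/(2n)$. The point $(\alpha,\dots,\alpha)$ is the mean of a random vertex of the polytope

$$
\Big\{\theta\in[0,1]^n:\ \sum\theta_j=\alpha n,\ \ \sum\theta_ja_j=\alpha\sum a_j\Big\}.
$$

A vertex has at most $m+1$ fractional coordinates. Round these at random without changing their means. We obtain a random set $J$ that contains each index with probability $\alpha$ and has $|J|\le k/2+m+1\le k$. The vector

$$
r=\sum_{j\in J}a_j-\alpha\sum_ja_j
$$

has mean zero and norm at most $2DM(m+1)$.

Let $z$ equal $y$ on $J$ and $x^*$ elsewhere. Then $g(z)-r=(1-\alpha)g(x^*)+\alpha g(y)\le0$. Lemma 2.1 and $k$-optimality give

$$
f(x^*)\le f(z)+\lambda^*\cdot r+C/n .
$$

Taking expectations yields $\alpha(f(x^*)-f^*)\le C/n$. ■

Problem 2 below shows that the order $1/k$ is sharp. An exact criterion therefore needs a further idea, which is to locate the multiplier of every global minimizer within $O(1/n)$.

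We start with the duality gap. Its vanishing under smoothness is not new [10, 11], but we need a rate under our hypotheses. We use the Shapley–Folkman lemma [7]: a point of $\sum_j\operatorname{conv}A_j\subset\mathbb R^m$ is a sum of points of the sets $\operatorname{conv}A_j$, all but at most $m$ of which belong to $A_j$.

**Lemma 2.2.** *Dual solutions exist. Every dual solution $\bar\lambda$ satisfies $\|\bar\lambda\|\le M^2$ and $f^*-q(\bar\lambda)\le C/n$.*

**Proof.** By (A3) and (A4), a small change in the free blocks of a global minimizer gives a point of $K$ with $g<0$. Hence the continuous concave function $q$ attains its maximum on $\mathbb R^m_+$.

Let $Y_j$ be the set of minimizers of $L_j(\cdot,\bar\lambda)$ on $K_j$. The superdifferential of $q$ at $\bar\lambda$ is $\sum_j\operatorname{conv}g_j(Y_j)$. By optimality it contains a vector $\bar g\le0$ with $\bar\lambda\cdot\bar g=0$. The Shapley–Folkman lemma gives $x\in\prod Y_j$ such that $r=g(x)-\bar g$ has norm at most $2DMm$.

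If $\bar\lambda_i>0$, then $g^i(x)=r^i$, so $i\in I(x)$. By (A4), the free blocks of $x$ are interior to $B_D$. Thus $(x,\bar\lambda)$ is stationary, and $\|\bar\lambda\|\le M^2$. Lemma 2.1 with $z=x$ gives

$$
f^*\le f(x)+\bar\lambda\cdot r+C/n=q(\bar\lambda)+C/n .\qquad■
$$

For $x\in S\cap K$, $\mu\ge0$ and a set $J$ of blocks, put

$$
R_J(x,\mu)=\sum_{j\notin J}\big[L_j(x_j,\mu)-q_j(\mu)\big]-\mu\cdot g(x).
$$

All its terms are nonnegative, and $R_J(x,\mu)\le R_\emptyset(x,\mu)=f(x)-q(\mu)$.

**Lemma 2.3.** *Let $(x,\lambda)$ be a KKT pair and $|J|\le\delta n$. Let $\mu$ be a dual solution of a problem that satisfies (A1)–(A4) and differs from $(P)$ at most in the functions $f_j$, $j\in J$. Then*

$$
n\|\mu-\lambda\|^2\le C\,R_J(x,\mu).
$$

**Proof.** For $j\in F\setminus J$ put $s_j=\nabla L_j(x_j,\mu)=g_j'(x_j)^\top(\mu-\lambda)$. By (A4), $q_j(\mu)$ is the minimum of $L_j(\cdot,\mu)$ on all of $\mathbb R^p$. Evaluating at $x_j-s_j/\Lambda\in B_{D+1}$ gives $L_j(x_j,\mu)-q_j(\mu)\ge\|s_j\|^2/(2\Lambda)$.

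Write $\mu-\lambda=v+v'$, with $v$ supported on $I(x)$ and $v'$ supported off $I(x)$. Off $I(x)$ we have $\lambda_i=0$ and $g^i(x)<-n/M$. Therefore

$$
R_J(x,\mu)\ge-\mu\cdot g(x)\ge(n/M)\|v'\|\ge n\|v'\|^2/M^3 .
$$

By (1), we also have

$$
2\Lambda R_J(x,\mu)\ge\sum_{j\in F\setminus J}\|s_j\|^2\ge\frac n{4M}\|v\|^2-nM^2\|v'\|^2 .
$$

The two inequalities prove the lemma. ■

Take $J=\emptyset$ and let $\bar\lambda$ be any dual solution. For every KKT pair $(x^*,\lambda^*)$, and for the multiplier $\lambda(y)$ of every global minimizer $y$, we obtain

$$
n\|\lambda^*-\bar\lambda\|\le C\sqrt{n\Delta(x^*)},\qquad n\|\lambda(y)-\bar\lambda\|\le C. \tag{3}
$$

The second bound uses Lemma 2.2.

Now consider the approximate minimizers of a block, in the sense of Ekeland [19]:

$$
Z_j(\lambda,\tau)=\{t\in K_j:\ L_j(t,\lambda)\le L_j(t',\lambda)+\tau\|t'-t\|+n^{-2}\ \text{ for all }t'\in K_j\}.
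$$

These sets increase with $\tau$ and contain the minimizers of $L_j(\cdot,\lambda)$ on $K_j$. Since $g_j$ is $M$-Lipschitz,

$$
Z_j(\lambda,\tau)\subset Z_j(\mu,\tau+M\|\lambda-\mu\|). \tag{4}
$$

If $x^*$ passes the test, then

$$
x_j^*\in Z_j(\lambda^*,2D\rho)\quad\text{for all }j. \tag{5}
$$

Fix a dual solution $\bar\lambda$. By (3), there is a constant $s_0\ge1$, depending only on $m,p,D,M$, such that $2D\rho+M\|\lambda(y)-\bar\lambda\|\le s_0/n$ for every global minimizer $y$. Put $Z_j=Z_j(\bar\lambda,s_0/n)$.

Under (A5), a *selection* is a product $\omega=\prod\omega_j$ in which each $\omega_j$ is a well meeting $Z_j$. For each selection, maximize the concave function

$$
q_\omega(\mu)=\sum_j\min_{t\in\omega_j}L_j(t,\mu)\quad\text{over}\quad U=\{\mu\ge0:\ \|\mu-\bar\lambda\|\le1/(2M^2)\}. \tag{6}
$$

For $\mu\in U$, the function $L(\cdot,\mu)$ is strongly convex on $\omega$, by (A2) and (A5). Choose a solution $\mu$ of (6). The *candidate* $x(\omega)$ is the unique minimizer of $L(\cdot,\mu)$ on $\omega$.

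**Theorem 2.3.** *Under (A1)–(A4), every global minimizer lies in $\prod Z_j$. If (A5) also holds, every global minimizer is a candidate. In that case, $x^*\in S$ is a global minimizer if and only if $f(x^*)\le f(x(\omega))$ for every feasible candidate $x(\omega)$.*

**Proof.** A global minimizer $y$ passes the test by Theorem 2.1. So (4) and (5) give $y_j\in Z_j$.

On $Z_j$ we have $L_j(\cdot,\bar\lambda)\le q_j(\bar\lambda)+2Ds_0/n+n^{-2}\le q_j(\bar\lambda)+1/M$. Hence, under (A5), $y$ lies in some selection $\omega$. Also $\lambda(y)\in U$, by (3).

Theorem 2.1(i) gives

$$
L_j(t,\lambda(y))-L_j(y_j,\lambda(y))\ge-\rho\|t-y_j\|^2\qquad(t\in\omega_j).
$$

Thus the derivatives at $y_j$ in directions pointing into $\omega_j$ are nonnegative. By convexity, $y$ minimizes $L(\cdot,\lambda(y))$ on $\omega$. For every $\mu\in U$ it follows that

$$
q_\omega(\lambda(y))=f(y)\ge L(y,\mu)\ge q_\omega(\mu).
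$$

At a solution $\mu$ of (6) these are equalities, so $y=x(\omega)$. The last assertion follows. ■

Theorem 2.3 needs no randomness, but its list can be exponentially long. We now show that it is usually short. In the *perturbed model*,

$$
f_j(t)=f_j^0(t)+c_j\cdot t,
$$

where the $pn$ coordinates of $c$ are independent, lie in $[-1,1]$, and have densities at most $\phi$, with $\phi\ge1$. Assumptions (A1)–(A4) are required, with the same $D$ and $M$, for every $c\in[-1,1]^{pn}$. All other data are arbitrary.

The next lemma is a continuous form of the isolation arguments used in [16].

**Lemma 2.4.** *In the perturbed model, for fixed $\mu$ and $\tau\ge1/n$, we have $\mathbb E\operatorname{diam}Z_j(\mu,\tau)\le C\phi\tau$.*

**Proof.** Let $w$ be the diameter. The set contains a minimizer, so each of its points $t$ satisfies $L_j(t,\mu)\le q_j(\mu)+\varepsilon$, where $\varepsilon=\tau w+n^{-2}$.

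For $\gamma\in\mathbb R^p$, let $\xi_i(\gamma)$ be the largest $i$th coordinate of a minimizer of $f_j^0(t)+\gamma\cdot t+\mu\cdot g_j(t)$ on $K_j$. This function is upper semicontinuous, takes values in $[-D,D]$, and is nonincreasing in $\gamma_i$.

Put $a=4\sqrt p\,\tau$. If $t'$ is a minimizer for $\gamma=c_j-ae_i$, then

$$
a(t_i-t_i')\le L_j(t,\mu)-L_j(t',\mu)\le\varepsilon .
$$

Arguing in the same way with $c_j+ae_i$, we get

$$
\xi_i(c_j+ae_i)-\varepsilon/a\le t_i\le\xi_i(c_j-ae_i)+\varepsilon/a .
$$

Some coordinate varies by at least $w/\sqrt p$ on $Z_j(\mu,\tau)$, and $2\varepsilon/a\le(w+1/n)/(2\sqrt p)$. Hence

$$
w\le2\sqrt p\sum_i\big[\xi_i(c_j-ae_i)-\xi_i(c_j+ae_i)\big]+1/n .
$$

By monotonicity, the $i$th bracket is nonnegative, and its integral over the $i$th coordinate of $c_j$ is at most $4aD$. Its expectation is therefore at most $4aD\phi$. ■

The lemma cannot be applied directly at $\mu=\bar\lambda$, because $\bar\lambda$ depends on all of $c$. A union bound over all multipliers would cost a power of $n$. We avoid this loss by guessing only the total contribution of a few blocks to the constraints. The device resembles the witnesses of [18].

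**Lemma 2.5.** *Let $J\ne\emptyset$, and fix $c_j$ for $j\notin J$. There is a set of at most $(C|J|)^m$ points with the following property. For every value of $(c_j)_{j\in J}$, one of these points is within $C/n$ of all dual solutions.*

**Proof.** If $|J|>\delta n$, use (3) and a $(1/n)$-net of the ball of radius $M^2$. So assume $|J|\le\delta n$, and put $g_J(x)=\sum_{j\in J}g_j(x_j)$.

Consider two values of $(c_j)_{j\in J}$, with global minimizers $y,y'$ and dual solutions $\bar\lambda,\bar\lambda'$. Suppose that $\|g_J(y)-g_J(y')\|\le1$, and let $d=\|\bar\lambda-\bar\lambda'\|$. The function

$$
R_J(x,\mu)=\sum_{j\notin J}f_j(x_j)-\sum_{j\notin J}q_j(\mu)-\mu\cdot g_J(x)
$$

is the same for both problems. Consequently,

$$
R_J(y,\bar\lambda')+R_J(y',\bar\lambda)=R_J(y,\bar\lambda)+R_J(y',\bar\lambda')+(\bar\lambda-\bar\lambda')\cdot(g_J(y)-g_J(y')).
$$

Both terms on the left are nonnegative. By Lemma 2.2, the right side is at most $C/n+d$. Lemma 2.3 now gives $n\|\bar\lambda'-\lambda(y)\|^2\le C(1/n+d)$. Together with (3), this gives $nd^2\le C(1/n+d)$, so $d\le C/n$.

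The vectors $g_J(y)$ lie in a fixed ball of radius $DM|J|$. Divide it into at most $(C|J|)^m$ pieces of diameter at most $1$. For each piece that occurs, choose one corresponding problem and one of its dual solutions. These points have the required property. ■

**Theorem 2.4.** *The following hold in the perturbed model.*

*(i) Let $u\ge0$. With probability at least $1-e^{-u}$, every KKT point $x^*$ that passes the test and every global minimizer $y$ satisfy*

$$
f(x^*)-f^*\le\Delta(x^*)\le\frac{C(\phi^2+u)}n,\qquad\sum_{j=1}^n\|x_j^*-y_j\|\le C(\phi^2+u).
$$

*(ii) If (A5) holds for every $c$, the expected number of selections, and hence of convex problems (6) in the exact criterion, is at most $e^{C\phi}$.*

**Proof.** For $s\ge1$, let $W_j(s)$ be the largest diameter of $Z_j(\bar\lambda,s/n)$ over all dual solutions $\bar\lambda$. It is upper semicontinuous in $c$, hence measurable.

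Fix $J$ with $|J|=k\ge1$, and condition on $c_j$ for $j\notin J$. By (4),

$$
\prod_{j\in J}W_j(s)\le\sum_\mu\ \prod_{j\in J}\operatorname{diam}Z_j\big(\mu,(s+C)/n\big),
$$

where $\mu$ runs through the points of Lemma 2.5. For each $\mu$, the factors are independent. Lemma 2.4 therefore gives

$$
\mathbb E\prod_{j\in J}W_j(s)\le(Ck)^m(C\phi s/n)^k\le(C'\phi s/n)^k,
$$

with a larger constant $C'$. Expand the following product and use $\binom nk\le n^k/k!$. For every $A>0$ we obtain

$$
\mathbb E\prod_{j=1}^n\big(1+AW_j(s)\big)\le e^{C'A\phi s}. \tag{7}
$$

We first prove (ii). A block has at most $C$ wells, since they are separated subsets of $B_D$. If $Z_j$ meets two of them, then $W_j(s_0)\ge1/M$. So $Z_j$ meets at most $1+CW_j(s_0)$ wells. Whatever wells and dual solution are chosen, the number of selections is at most $\prod_j(1+CW_j(s_0))$. Now apply (7).

For (i), put $W(s)=\sum_jW_j(s)$. Since $e^w\le1+e^{2D}w$ on $[0,2D]$, (7) gives $\mathbb Ee^{W(s)}\le e^{C\phi s}$. By Markov's inequality,

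$$
\Pr\{W(s)>(C\phi+1)s+u\}\le e^{-s-u}.
$$

Sum over positive integers $s$ and use the monotonicity of $W$. With probability at least $1-e^{-u}$,

$$
W(s)\le u+C\phi s\qquad\text{for all real }s\ge1. \tag{8}
$$

Assume (8), and let $x^*$ pass the test. Write $\Delta=\Delta(x^*)$ and

$$
s=s_0+n\big(2D\rho+M\|\lambda^*-\bar\lambda\|\big).
$$

By (3), $s\le C(1+\sqrt{n\Delta})$. By (4), (5) and Theorem 2.3, the points $x_j^*$, $\hat x_j$ and $y_j$ all belong to $Z_j(\bar\lambda,s/n)$. Thus (2) gives

$$
n\Delta\le1+2D\rho n\,W(s)\le C\big(u+\phi+\phi\sqrt{n\Delta}\big).
$$

It follows that $n\Delta\le C(\phi^2+u)$. Finally,

$$
\sum_j\|x_j^*-y_j\|\le W(s)\le u+C\phi s\le C(\phi^2+u).\qquad■
$$

Part (i) says that, with high probability, a point passing the test has only a bounded number of blocks far from their optimal positions. Part (ii) says that a bounded expected number of convex problems decides global optimality exactly. The decision is correct for every value of $c$, and only its cost is random.

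## 3. Solution algorithm and examples

We now turn the results into a two-phase method and examine three families of problems. Local minimizations, block searches, restorations and concave maximizations are taken to be exact. We count these subproblems, and not arithmetic operations.

### 3.1. Algorithm

**Initialization Step**

1. Choose a feasible point.
2. Set $\rho:=16M^9/n$.

**Main Step**

1. From the current point, use a local method to obtain a KKT pair $(x^*,\lambda^*)$ with no larger objective value.
2. For each $j$, minimize $T_j$ on $K_j$.
3. If the least of these minima is below $-n^{-2}$, move the corresponding block to its minimizer, restore feasibility by Lemma 2.1, and go to 1.
4. Otherwise report $x^*$ and the error bound $\Delta(x^*)$. If (A5) holds and an exact answer is wanted, go to the Judging Step.

**Judging Step**

1. Compute a dual solution $\bar\lambda$ and the wells that meet the sets $Z_j$.
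2. Solve (6) for every selection.
3. Return the best feasible candidate. It is a global minimizer, and $x^*$ is one exactly when their values agree.

The searches in Main Step 2 may leave $S$, whereas those of [1] stop at its boundary. The terms of $T$ involving $\lambda^*$ and $\rho$ pay in advance for the return to $S$. The Judging Step can also be run on its own.

**Theorem 3.1.** *Under (A1)–(A4), the Main Step reaches a point with $f(x^*)-f^*\le C$ within $O(n\log n)$ cycles. It stops within $O(n^2)$ cycles.*

**Proof.** Put $\beta=4D^2\rho n$, which does not depend on $n$. With $\hat x_j$ as in (2),

$$
\sum_jT_j(\hat x_j)\le\beta-\Delta(x^*)\le\beta-(f(x^*)-f^*).
$$

By Theorem 2.1(i), each move replaces the quantity $f(x^*)-f^*-\beta$ by at most $1-1/n$ times its value. At the first KKT point, this quantity is at most $2DMn$. So after $\lceil n\ln(2DMn)\rceil$ moves the error is at most $\beta+1$. If the method stops earlier, Theorem 2.1(ii) gives the same bound. Each further move gains more than $n^{-2}$, so at most $(\beta+1)n^2$ remain. ■

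### 3.2. Examples

In all three problems, $p=1$ and $X=\mathbb R^n$.

**Problem 1.** This is the first test problem of [1], extended to any even dimension and given linear costs $c_j\in[-1,1]$:

$$
f(x)=\sum_j(x_j^2-\cos17x_j+c_jx_j),\qquad\|x-a\|^2\le1.28\,n,\qquad\|x-b\|^2\le3.645\,n,
$$

where $a=(2,0,2,0,\dots)$ and $b=(0,3,0,3,\dots)$.

Each $f_j$ has strict local minimizers within $0.02$ of $6\pi/17$ and of $8\pi/17$. Choose the first in every even coordinate and either one in every odd coordinate. The resulting points are interior to $S$. So there are at least $2^{n/2}$ strict local minimizers.

Assumptions (A1), (A2) and (A4) hold with $D=10$ and an absolute constant $M$. If both constraints are in $I(x)$, then $\|a-b\|^2=6.5\,n$ shows that the Gram matrix of their gradients, divided by $4n$, is within $O(1/M)$ of

$$
\begin{pmatrix}1.28&-0.7875\\-0.7875&3.645\end{pmatrix}.
$$

This matrix is positive definite. If only one constraint is in $I(x)$, its diagonal entry suffices. Hence (A3) holds for large $M$.

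At $(1.3,1,1.3,1,\dots)$, both constraints have slack at least $1.07\,n/2$, and $f$ exceeds $q(0)$ by at most $9.5\,n/2$. Thus dual solutions satisfy $\lambda_1+\lambda_2\le9$. Up to a constant, $L_j$ is then $\alpha t^2+\gamma t-\cos17t$, with $1\le\alpha\le10$ and $|\gamma|\le55$.

A degenerate minimizer would satisfy $L_j''=L_j'''=0$, which forces $2\alpha=289$. By compactness, there is therefore an absolute $\eta>0$ such that $L_j''\ge\eta$ on $\{t\in K_j:L_j\le q_j+2\eta\}$. The components of $\{t\in K_j:L_j\le q_j+\eta\}$ are then uniformly separated wells. This proves (A5), after enlarging $M$.

For independent costs of bounded density and large $n$, Theorem 2.4 thus identifies a global minimizer among these exponentially many local minimizers with a bounded expected number of convex problems.

**Problem 2.** This example shows that Theorem 2.2 is sharp. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. For $3/4\le|a|\le1$ and $|b|\le1$, put

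$$
w_{a,b}(t)=t^2+\chi(t\operatorname{sign}a)\big((t-a)^2+b-t^2\big).
$$

Then $w_{a,b}(t)\ge\min\{t^2,(t-a)^2+b\}$.

Let $n=(8k-1)N$ with $N\ge10$. Take $a_j=1$ for $(4k-1)N$ indices and $a_j=-1+1/(4k)$ for the others, so that $\sum a_j=0$. Consider

$$
\min\ \sum_j\big(x_j+w_{a_j,b_j}(x_j)\big)\quad\text{subject to}\quad\sum_jx_j\ge0,\qquad b_j=\frac1n\Big(\frac{a_j}2-\frac1{16k}\Big).
$$

The functions $w_{a,b}'(t)-2t$ and $w_{a,b}''$ are uniformly bounded. Averaging the stationarity equations bounds the KKT multipliers. Evaluating $L$ at $(1,\dots,1)$ bounds the dual solutions. Hence (A1)–(A4) hold with absolute constants.

The origin is a KKT point with value $0$, and the feasible point $(a_j)$ has value $-1/(16k)$. We show that the origin is $k$-optimal.

Let $x$ be feasible. Put $J=\{j:w_{a_j,b_j}(x_j)<x_j^2\}$, $s=\sum x_j$ and $r=\sum_{j\in J}a_j$. If $|J|\le k$, then $r\le n/2$, and the Cauchy–Schwarz inequality gives

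$$
f(x)\ge s+\frac{(s-r)^2}n+\sum_{j\in J}b_j\ge\frac1n\Big(r^2+\frac r2-\frac{|J|}{16k}\Big).
$$

If $J$ contains equally many indices of the two kinds, then $r=|J|/(8k)$. Otherwise $|r|\ge3/4$, so $r^2+r/2\ge3/16$. In both cases $f(x)\ge0$.

A point allowed in the definition of $k$-optimality has all but $k$ coordinates equal to one number $v$. If $|v|\le1/4$, then $|J|\le k$, and we are done. Otherwise at least $n/4$ of these coordinates have $a_jv<0$, and hence $w_{a_j,b_j}(v)=v^2>1/16$. Every $w_{a_j,b_j}$ is at least $-1/n$, so $f(x)\ge n/64-1\ge0$.

Thus a $k$-optimal point can have error at least $1/(16k)$ for arbitrarily large $n$. The case $k=1$ also shows that the error bound of Theorem 2.4(i) fails without the perturbation.

**Problem 3.** This example shows that the order of $\rho$ is sharp:

$$
\min\ \sum_j\big(x_j+w_{1,0}(x_j)\big)\quad\text{subject to}\quad\sum_jx_j\ge1/2 .
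$$

The assumptions (A1)–(A4) hold as in Problem 2. With $s=\sum x_j$, we have

$$
f(x)\ge s+\frac{\operatorname{dist}(s,\mathbb Z)^2}n\ge\frac12+\frac1{4n}.
$$

Equality holds at $x_j^*=1/(2n)$, where $\lambda^*=1+1/n$. At this global minimizer,

$$
T_j(1)=-\frac1n+\frac1{4n^2}+\rho\Big(1-\frac1{2n}\Big)^2 .
$$

This is negative for every $\rho\le1/n$. So the condition $T\ge0$ is not necessary for such $\rho$.

## 4. Conclusions

For separable problems satisfying (A1)–(A4), $n$ searches in single blocks give a stopping rule whose absolute error does not grow with $n$. Searches in $k$ blocks have worst-case error of order exactly $1/k$. With (A5) there is also a necessary and sufficient condition for global optimality. Under random linear costs, it requires a bounded expected number of convex problems. For this class, these results supply the criterion requested in [1].

They do not settle that question for general continuous problems. The proofs use separability and a constraint qualification carried by many free blocks. Apart from the Remark on linear constraints, the constants and the required size of $n$ are large and have not been optimized, and we report no numerical experiments. We do not know whether a list of bounded expected length exists without (A5), or when the blocks also have sparse direct interactions.
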